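# How Much History Does Sequential Lasso Screening Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening for the lasso encloses the dual solution in a sphere cut by half spaces. Wang and Ramadge showed that a test with $m$ half spaces reduces to a problem of dimension $m$, and suggested taking the half spaces from $m$ previously solved instances. We determine how far their reduction can be improved for this choice. For every dictionary, on the usual grids over a fixed range of regularization parameters, $O(\varepsilon^{-1}\log^{3/2}m)$ of the half spaces reproduce the full test to relative accuracy $\varepsilon$. At the same accuracy, the test reduces to dimension $O(\varepsilon^{-1}\log m)$. Both reduced tests are safe. We construct lasso instances showing that both bounds are optimal, jointly in $m$ and $\varepsilon\ge m^{-1/6}$, even when arbitrary half spaces and subspaces are allowed.

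## 1. Introduction

Given a target $x\in\mathbb R^n$ and a dictionary $B$ with columns $b_i$, the lasso [1] solves
$$\min_w\ \tfrac12\|x-Bw\|^2+\lambda\|w\|_1 .$$
Safe screening [2, 3] shrinks $B$ before a solver is called. One finds a region $\mathcal R$ that contains the dual solution and evaluates
$$\mu_{\mathcal R}(b)=\max_{\theta\in\mathcal R}\theta^Tb .$$
A feature with $\mu_{\mathcal R}(\pm b_i)<1$ has zero weight and is rejected.

Wang and Ramadge [4] considered a sphere cut by $m$ half spaces. They proved that, apart from a linear term, $\mu_{\mathcal R}$ depends on a unit feature only through its projection onto the span of the $m$ normals. Their aim was to make large $m$ affordable, and one source of half spaces that they proposed is the set of solutions at $m$ earlier values of $\lambda$.

The sequential rules of [2, 5, 6, 7] use only the latest solution, although Liu et al. [6] remark that further feasible points would tighten their region. The duality gap regions of [8, 9] use one primal-dual pair. For the region given by the whole history, we know of no earlier improvement on the dimension $m$ of [4], and of no lower bound. Half spaces cannot be discarded in general: if a ball is cut by an orthant with vertex at its center, dropping any one constraint changes $\mu_{\mathcal R}$ by the full radius.

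This paper shows that half spaces from a regularization path are far more redundant. At relative accuracy $\varepsilon$, the number of half spaces needed in the worst case is $\Theta(\varepsilon^{-1}\log^{3/2}m)$, and the dimension needed is $\Theta(\varepsilon^{-1}\log m)$. The upper bounds (Theorems 1 and 2) do not depend on the size or coherence of the dictionary. They also limit the number of features that a long history can help (Corollary 1). The matching examples are in Theorem 3.

The upper bounds start from a logarithmic estimate for the rescaled length of a path. Related estimates are known for gradient flow on quadratics [10], while a complete Tikhonov path can have infinite length [11]. The lower bound on half spaces uses the hiding set idea of Kaibel and Weltge [12] and a vertex argument in the manner of Beck and Fiala [13].

## 2. Core Problem

Let $x$ and all features have unit norm, and put $\lambda_{\max}=\max_i|b_i^Tx|>0$. The dual solution at $\lambda=1/t$ is the projection of $tx$ onto
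$$C=\{\theta:\ |b_i^T\theta|\le1\text{ for all }i\}.$$
Fix a grid $1/\lambda_{\max}=t_0<t_1<\dots<t_m<t$. As in [5, 6, 7], we assume that the dual solutions $\theta_j$ at $t_j$ are known exactly. Write $t_jx-\theta_j=d_jn_j$, with $d_j>0$ and $\|n_j\|=1$. Then $C$ lies in each half space
$$H_j=\{\theta:\ n_j^T(\theta-\theta_j)\le0\},\qquad j=1,\dots,m.$$

For $\kappa\in[\frac12,1]$, let $S_\kappa$ be the ball with center $\theta_m+\kappa(tx-\theta_m)$ and with $\theta_m$ on its boundary. It contains the dual solution at $t$. The sphere of [5] is $S_1$, and that of [6] is $S_{1/2}$. We fix any $\kappa$, write $S=S_\kappa$, and set
$$D=S\cap H_m,\qquad \mathcal R=S\cap H_1\cap\dots\cap H_m .$$
The dome $D$ is the usual sequential region. Its diameter is $2\kappa r$, where
$$r=(t-t_m)\,\|x-(n_m^Tx)n_m\|.$$
We assume $r>0$, since otherwise $D$ is a point.

Call a bound $\tilde\mu$ **$\varepsilon$-accurate** if
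$$\mu_{\mathcal R}(b)\le\tilde\mu(b)\le\mu_{\mathcal R}(b)+\varepsilon r\qquad\text{for all unit }b .$$
Such a bound is safe, and it rejects every feature that the full test rejects with margin greater than $\varepsilon r$. Throughout, $0<\varepsilon\le1$.

The grid enters our estimates only through
$$\Gamma=\frac1{\lambda_{\max}^2}\cdot\frac{(t-t_1)(t_m-t_0)}{(t-t_m)(t_1-t_0)},\qquad L=1+\ln\Gamma\ge1 .$$
If the grid $t_0,\dots,t_m,t$ is equally spaced in $1/\lambda$ or in $\lambda$, then $\Gamma=m^2/\lambda_{\max}^2$. If it is geometric, then $\Gamma\le m^2/(\lambda\lambda_{\max})$. In each case $L=O(\log m)$ for fixed $\lambda$ and $\lambda_{\max}$.

## 3. The Normals Along the Path

Define
$$T_j=t-t_j,\qquad \ell_j=n_j^T(tx-\theta_j),\qquad \omega_j=\frac{\ell_mT_j}{d_j\ell_j}.$$

**Lemma 1.** *Each $\ell_j$ is positive, $\omega_1>\dots>\omega_m>0$, and $\omega_1/\omega_m\le\Gamma$.*

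*Proof.* For $s\ge t_0$,
$$\lambda_{\max}(s-t_0)\le\operatorname{dist}(sx,C)\le s-t_0 .$$
The left side comes from a feature attaining $\lambda_{\max}$, and the right side from $t_0x\in C$. The affine function $A_j(s)=n_j^T(sx-\theta_j)$ is at most $\operatorname{dist}(sx,C)$, with equality at $t_j$. Since $A_j(t_0)\le0$, its slope is at least $\lambda_{\max}$. Hence
$$\lambda_{\max}(t_j-t_0)\le d_j\le t_j-t_0,\qquad \lambda_{\max}(t-t_0)\le\ell_j\le t-t_0,$$
which gives the bound on $\omega_1/\omega_m$.

For $i<j$, the function $A_j-A_i$ is nonpositive at $t_i$ and nonnegative at $t_j$, so it is nonnegative at $t$. Thus $\ell_j\ge\ell_i$. Also $d_j\ge A_i(t_j)>d_i$ and $T_j<T_i$. Therefore $\omega_j<\omega_i$. ∎

We change variables to $z=(tx-\theta)/\ell_m$ and keep the names of all sets. Put
$$a_j=\frac{\ell_m}{\ell_j}n_j,\qquad z_j=\frac{tx-\theta_j}{\ell_m},\qquad a=a_m,\qquad \rho=\frac r{\ell_m}.$$
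Then $\|a\|=1$, and $z_m-a$ is orthogonal to $a$ and has length $\rho$. The constraints become
$$H_j=\{a_j^Tz\ge1\},\qquad S_1=\{\|z\|^2\le1+\rho^2\},\qquad S=(1-\kappa)z_m+\kappa S_1\subseteq S_1 .$$
Expanding $\|z-a\|^2$ shows that
$$\|z-a\|\le\rho\qquad\text{for }z\in D. \tag{1}$$
Write $\sigma_A(y)=\max_{z\in A}y^Tz$ in the new variables, so that $\mu_A(b)=t\,b^Tx+\ell_m\sigma_A(-b)$.

The next lemma is the usual monotonicity argument for projections, applied to the rescaled normals.

**Lemma 2.** *For $i<j$,*
$$(a_i-a_j)^Ta_j\ge\frac{\omega_j}{\omega_i-\omega_j}\|a_i-a_j\|^2,\qquad \|a_i\|^2-\|a_j\|^2\ge\frac{\omega_i+\omega_j}{\omega_i-\omega_j}\|a_i-a_j\|^2 .$$

*Proof.* The vector $z_j=(d_jn_j+T_jx)/\ell_m$ is a positive multiple of $a_j+\omega_jx$. Since $\theta_j\in H_i$, we have $a_i^Tz_j\ge1=a_j^Tz_j$. This and the same statement with $i,j$ exchanged give
$$(a_i-a_j)^T(a_j+\omega_jx)\ge0,\qquad (a_j-a_i)^T(a_i+\omega_ix)\ge0 .$$
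Multiply these by $\omega_i$ and $\omega_j$ respectively, and add. The terms in $x$ cancel and the first claim follows. For the second, use $\|a_i\|^2-\|a_j\|^2=2(a_i-a_j)^Ta_j+\|a_i-a_j\|^2$. ∎

Let $\beta_j=(a_j-a)^Ta$. For all $i,j$,
$$a_j^Tz=a_i^Tz+(\beta_j-\beta_i)+(a_j-a_i)^T(z-a). \tag{2}$$
By (1) and (2) with $i=m$, the half space $H_j$ contains $D$ whenever $\beta_j>\rho\|a_j-a\|$. We delete these indices. This leaves $\mathcal R$ unchanged and retains $m$. In the rest of Sections 3–5, all indices are retained ones.

Let $\bar\rho=\min(\rho,1)$, and define
$$W_j=\sqrt{\|a_j\|^2-1+\bar\rho^2},\qquad u_j=\ln\frac{W_j\omega_j}{W_m\omega_m}.$$
By Lemmas 1 and 2, $W_j$ is nonincreasing in $j$, $W_m=\bar\rho$, and $u_j$ is strictly decreasing.

**Lemma 3.** *We have $0\le u_j<2L$. For $i<j$,*
$$\|a_i-a_j\|\le\tfrac12W_i(u_i-u_j).$$

*Proof.* Lemma 2 and the deletion rule give
$$\|a_j-a\|^2/\Gamma\le\beta_j\le\bar\rho\,\|a_j-a\|,$$
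so $\|a_j-a\|\le\Gamma\bar\rho$. Thus $W_j^2=\|a_j-a\|^2+2\beta_j+\bar\rho^2\le(2\Gamma\bar\rho)^2$, and $u_j\le\ln(2\Gamma^2)<2L$.

Next use Lemma 2, together with $1-s^{-2}\le2\ln s$ and $\frac{s-1}{s+1}\le\frac12\ln s$ for $s\ge1$:
$$\|a_i-a_j\|^2\le(W_i^2-W_j^2)\frac{\omega_i-\omega_j}{\omega_i+\omega_j}\le W_i^2\,\ln\frac{W_i}{W_j}\,\ln\frac{\omega_i}{\omega_j}\le\tfrac14W_i^2(u_i-u_j)^2 .\qquad∎$$

For $0<\eta\le1$, an *$\eta$-cell* is a nonempty set $\{j:\ k\eta\le u_j<(k+1)\eta\}$ with $k$ an integer. There are at most $2L/\eta+1$ cells. Within a cell, the $W_j$ differ by a factor less than $3$.

## 4. An Interior Point of the Region

If a region is thin, a small change in a constraint can move it a long way. We now bound how thin $\mathcal R$ can be. For multipliers $p_j\ge0$, write
$$X=\sum_jp_ja_j,\qquad P=\sum_jp_j,\qquad Q=\sum_{i,j}p_ip_j\min(W_i,W_j)^2 .$$
For a cell $I$, let $c_I=\sum_{j\in I}p_jW_j$. Keeping only the pairs that lie in a common cell gives
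$$\sum_Ic_I^2\le3Q. \tag{3}$$

**Lemma 4.** *For every $p\ge0$, $\ \sigma_D(X)-P\ge\rho\sqrt Q/6$.*

*Proof.* By Lemma 2, $a_i^Ta_j\ge1-\bar\rho^2+\min(W_i,W_j)^2\ge1$. Hence $A=\|X\|^2-P^2$ satisfies
$$A\ge0,\qquad A+\bar\rho^2P^2\ge Q. \tag{4}$$
Put
$$G=\sigma_{S_1}(X)-P=\sqrt{(1+\rho^2)(P^2+A)}-P .$$
The Cauchy–Schwarz inequality gives $G\ge\rho\sqrt A$. Dropping $A$ gives $G\ge(\sqrt{1+\rho^2}-1)P\ge0.4\,\rho\bar\rho P$. By (4), $G\ge\rho\sqrt Q/3$. Since $X^Tz_m\ge P$,
$$\sigma_S(X)-P=(1-\kappa)(X^Tz_m-P)+\kappa G\ge\rho\sqrt Q/6 .$$
Finally, Lagrange duality gives $\sigma_D(X)=\inf_{s\ge0}[\sigma_S(X+sa)-s]$. Adding $s$ to $p_m$ can only increase $Q$, so the bound passes to $D$. ∎

**Lemma 5.** *There is $z^\circ\in D$ such that $a_j^Tz^\circ\ge1+\rho W_j/(18\sqrt L)$ for all $j$.*

*Proof.* By the minimax theorem,
$$\max_{z\in D}\min_j\frac{a_j^Tz-1}{W_j}=\min\Big\{\sigma_D(X)-P:\ p\ge0,\ \sum_jp_jW_j=1\Big\}.$$
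There are at most $3L$ cells of length $1$, and here $\sum_Ic_I=1$. So (3) gives $Q\ge1/(9L)$. Apply Lemma 4. ∎

## 5. The Reduced Problems

Lemmas 3 and 5 let us keep one half space per cell.

**Theorem 1.** *There is a set $J$ of at most $146\,L^{3/2}/\varepsilon$ indices such that the region $S\cap\bigcap_{j\in J}H_j$ gives an $\varepsilon$-accurate bound. It can be found from $\theta_1,\dots,\theta_m$ in $O(mn)$ operations, without reading the dictionary.*

*Proof.* Let $\eta=\varepsilon/(72\sqrt L)$. Form $J$ from $m$ and one index of least $\beta_j$ in each $\eta$-cell. The claims about size and cost are immediate.

Let $z$ lie in the reduced region, so that $z\in D$. Given $j$, let $i$ be the index chosen from its cell. By (1), (2) and Lemma 3,
$$a_j^Tz\ge1-\rho\|a_j-a_i\|\ge1-2\eta\rho W_j .$$
Lemma 5 says that $a_j^Tz^\circ\ge1+(4\eta/\varepsilon)\rho W_j$. Hence $(1-\frac\varepsilon2)z+\frac\varepsilon2z^\circ\in\mathcal R$. By (1), this point is within $\varepsilon\rho$ of $z$. In the original variables the distance is at most $\varepsilon r$. ∎

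Applying [4] to this region gives dimension $O(L^{3/2}/\varepsilon)$. A different subspace saves a further factor $\sqrt L$.

**Lemma 6.** *For $0<\eta\le1$, there is a subspace $E$ of dimension at most $3L/\eta+4$, containing $a$, $z_m$ and $x$, whose orthogonal projector $\Pi$ satisfies*
$$\|X-\Pi X\|\le\tfrac54\,\eta\sqrt Q\qquad\text{for all }p\ge0 .$$

*Proof.* Call the largest index of an $\eta$-cell its anchor. In particular, $m$ is an anchor. For every other index $j$, let $j^+$ be the next index in its cell, and put
$$\delta_j=u_j-u_{j^+},\qquad v_j=\frac{a_j-a_{j^+}}{W_j\sqrt{\delta_j}} .$$
By Lemma 3, the matrix $V$ with columns $v_j$ has $\|V\|_F^2\le\frac14\sum_j\delta_j\le L/2$.

Let $E$ be spanned by $x$, $z_m$, the vectors $a_j$ of the anchors, and the leading $\lceil L/\eta\rceil$ left singular vectors of $V$ (all of them, if there are fewer). Then $\|(\mathrm{Id}-\Pi)V\|^2\le\eta/2$ in operator norm.

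Telescoping within cells shows that $X$ is a combination of anchor vectors plus $V\xi$, where for $j$ in the cell $I$,
$$0\le \xi_j=W_j\sqrt{\delta_j}\sum_{i\in I,\ i\le j}p_i\le\sqrt{\delta_j}\,c_I .$$
By (3), $\|\xi\|^2\le\eta\sum_Ic_I^2\le3\eta Q$. Therefore $\|X-\Pi X\|^2\le\frac32\eta^2Q$. ∎

**Theorem 2.** *There is an $\varepsilon$-accurate bound that depends on a unit feature only through its projection onto a subspace of dimension at most $94\,L/\varepsilon$.*

*Proof.* Take $E$ from Lemma 6 with $\eta=\varepsilon/30$, and let $y$ be a unit vector. Lemma 5 supplies a Slater point, so
$$\sigma_{\mathcal R}(y)=\min_{p\ge0}\,[\sigma_D(y+X)-P].$$
By (1), $\sigma_{\mathcal R}(y)\le y^Ta+\rho$ and $\sigma_D(y+X)\ge y^Ta-\rho+\sigma_D(X)$. A minimizer therefore has $\sigma_D(X)-P\le2\rho$, and Lemma 4 gives $\sqrt Q\le12$. Define
$$F(y)=\min_{p\ge0,\ \sqrt Q\le12}\,[\sigma_D(y+\Pi X)-P].$$
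For these $p$, the vector $X-\Pi X$ is orthogonal to $a$ and has norm at most $\varepsilon/2$. By (1),
$$|F(y)-\sigma_{\mathcal R}(y)|\le\varepsilon\rho/2. \tag{5}$$

We finish with the symmetry argument of [4]. An orthogonal map that fixes $E$ pointwise preserves $D$, and hence $F$. Any two unit vectors with the same projection onto $E$ are related by such a map. Thus $t\,b^Tx+\ell_mF(-b)+\varepsilon r/2$ depends only on $\Pi b$, and it is $\varepsilon$-accurate by (5). ∎

The same subspace limits what the history adds to the ordinary dome test.

**Corollary 1.** *Let $B'$ be any matrix with unit columns. At most $188\,\|B'\|^2L/\varepsilon^2$ of its columns satisfy $\mu_{\mathcal R}(b)<\mu_D(b)-\varepsilon r$.*

*Proof.* Keep the notation above, and let $c=(1-\kappa)z_m+\kappa a\in E$. Since $D=(1-\kappa)z_m+\kappa(S_1\cap H_m)$, the dome lies within $\kappa\rho$ of $c$ and contains $c+\kappa\rho(y-\Pi y)$. Also $X^Tc\ge P$. Hence
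$$F(y)\ge y^Tc+\kappa\rho(1-\|\Pi y\|^2)\ge\sigma_D(y)-\rho\|\Pi y\|^2 .$$
By (5), each column in question has $\|\Pi b\|^2>\varepsilon/2$. The sum of $\|\Pi b\|^2$ over all columns is at most $\|B'\|^2\dim E$. ∎

## 6. Keeping the Earlier Spheres

The dual solution at $t$ also lies in the ball with diameter $[\theta_j,tx]$, for every $j$. This is the refinement mentioned in [6]. It does not change the upper bounds.

**Proposition 1.** *Theorems 1 and 2 hold, with other absolute constants, for the intersection of all $m$ half spaces and all $m$ of these balls. In Theorem 1, each selected index contributes its half space and its ball.*

*Proof.* Take $\kappa=\frac12$. Ball $j$ is given by the concave constraint $\phi_j(z)=z_j^Tz-\|z\|^2\ge0$, and ball $m$ is $S$. The inclusion $\theta_i\in H_j$ reads $(z_i-z_j)^T(z_j-T_jx/\ell_m)\ge0$. So Lemma 2 holds with $(z_j,T_j)$ in place of $(a_j,\omega_j)$. Note that $T_1/T_m\le\Gamma$.

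With $\beta_j'=(z_j-z_m)^Ta$, the analogue of (2) is
$$\phi_j(z)=\phi_i(z)+(\beta_j'-\beta_i')+(z_j-z_i)^T(z-a).$$
We may thus delete the balls with $\beta'_j>\rho\|z_j-z_m\|$. The others satisfy
$$\|z_j-z_m\|^2/\Gamma\le(z_j-z_m)^Tz_m\le2\rho\|z_j-z_m\|.$$
Hence $W_j'=\sqrt{\|z_j\|^2-1}$ lies in $[\rho,4\Gamma\rho]$, and Lemma 3 holds for $z_j$, $W_j'$ and $u_j'=\ln(W_j'T_j/W_m'T_m)$. Consequently (3) and Lemma 6 also hold for this family.

It remains to replace Lemma 4. For multipliers $p'\ge0$ on the balls, define $X',P',Q'$ using $z_j$ and $W_j'$. Then $\|X'\|^2\ge P'^2+Q'$ and $Q'\ge\rho^2P'^2$. Also $X^TX'\ge PP'$, because $a_i^Tz_j\ge1$. Put $Z=(P-P')^2+A+Q'$. If $P'>0$, then
$$\sup_{z\in\mathbb R^n}\big[(X+X')^Tz-P'\|z\|^2-P\big]=\frac{\|X+X'\|^2}{4P'}-P\ge\frac Z{4P'}\ge\frac\rho4\sqrt Z .$$
By (4) and $\bar\rho^2P^2\le2(P-P')^2+2\rho^2P'^2$, we have $Q+Q'\le3Z$. So the supremum is at least $\rho\sqrt{Q+Q'}/7$. This is trivially true when $P'=0$ as well. Dualizing the two constraints of $D$ only raises $p_m$ and $p_m'$, so the same bound holds for the maximum over $D$.

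The proof of Lemma 5, with at most $6L$ cells, now gives a point of $D$ whose slacks are at least $\rho W_j/(30\sqrt L)$ and $\rho W'_j/(30\sqrt L)$. The proof of Theorem 1 then applies to both families, since the $\phi_j$ are concave. For Theorem 2, the optimal multipliers satisfy $\sqrt{Q+Q'}\le14$. Take the sum of the two subspaces from Lemma 6 and project $X+X'$ onto it. The extra term $P'\|z\|^2$ is invariant under orthogonal maps, so the symmetry argument still applies. ∎

## 7. A Hard Lasso Instance

We return to the region $\mathcal R$ and the variables of Section 2. The auxiliary notation of Sections 3–6 is no longer in force.

Let $m$ be large, let $K\le m^{1/5}$ be a positive integer, and put
$$M=\lfloor(\log_2m)/400\rfloor,\qquad \eta=\frac1{10K},\qquad \Lambda=2^{11},\qquad s_j=1+\frac jK .$$
The path will visit $K$ facets on each of $M$ scales.

Choose unit vectors $e_1,\dots,e_M$ with $e_k^Te_l=4^{-|k-l|}$. By Gershgorin's theorem, this Gram matrix has eigenvalues in $[\frac13,\frac53]$. Choose further orthonormal vectors $e,f,f'$, $g_j$ and $g_{kj}$, orthogonal to all the $e_k$, where $1\le k\le M$ and $1\le j\le K$. The ambient space also contains a spare subspace of dimension $KM$, orthogonal to all these vectors. For $\alpha=(k,j)$, define
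$$h_\alpha=e_k+\eta(g_j+g_{kj}),\qquad y_\alpha=\Lambda^ks_j^2h_\alpha,\qquad \zeta_\alpha=8^ks_j,\qquad \pi_\alpha=2s_j^3\Lambda^{2k}8^{-k}.$$
For large $m$, the numbers $\|y_\alpha\|$, $\zeta_\alpha$ and $\pi_\alpha$ lie in $[1,m^{1/20}]$. We add an index $0$ with $h_0=y_0=0$ and $\zeta_0=0$.

**Lemma 7.** *If $\beta=(k,j)$ and $|\pi/\pi_\beta-1|\le\eta$, then for every $\alpha$,*
$$(y_\alpha-y_\beta)^Ty_\beta\ge\pi(\zeta_\alpha-\zeta_\beta).$$

*Proof.* Write $s=s_j$ and $\pi=(1+\xi)\pi_\beta$. Let $\Delta$ be the left side minus the right side, divided by $\Lambda^{2k}$.

If $\alpha=(k,i)$ with $i\ne j$, then
$$\Delta=s^2\big[(s_i-s)^2-2\eta^2s^2-2\xi s(s_i-s)\big].$$
This is positive because $s\le2$ and $|\xi|\le\eta\le|s_i-s|/10$.

If $\alpha=0$ or $\alpha=(l,i)$ with $l<k$, then $y_\alpha^Ty_\beta\ge0$ and $\zeta_\alpha\le\zeta_\beta/4$. So $\Delta\ge(1.35-1.02)s^4>0$.

If $\alpha=(k+l,i)$ with $l\ge1$, then $\Delta\ge512^l-17-36\cdot8^l>0$. ∎

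Now set $d=1-\max_\alpha\zeta_\alpha/m$, and define
$$x=\frac{e+f}{\sqrt2},\qquad \theta^*=3(e+f)-de,$$
$$v_\alpha=m^{-3/4}y_\alpha+m^{-1}\zeta_\alpha f,\qquad w_\alpha=e-v_\alpha,\qquad b_\alpha=\frac{w_\alpha}{w_\alpha^T\theta^*}.$$
Here $\|v_\alpha\|=O(m^{-0.7})$ and $\|b_\alpha\|=\frac12+o(1)$. The dictionary consists of the unit vectors $b_\alpha\pm\sqrt{1-\|b_\alpha\|^2}\,f'$.

The choice of $d$ gives $0<b_\alpha^T(e+f)\le\frac12$, with equality for the largest $\zeta_\alpha$. Hence $\lambda_{\max}=1/\sqrt8$. We use the equally spaced grid
$$t_ix=(2+i/m)(e+f),\qquad t=t_{m+1},$$
for which $L=\Theta(\log m)$. Let $G_\alpha=\{\theta:\ w_\alpha^T(\theta-\theta^*)\le0\}$.

**Lemma 8.** *For $i\le m$, the point $\theta_i$ is the projection of $t_ix$ onto $\bigcap_\alpha G_\alpha$. Moreover, $\theta_m=\theta^*$, $r=1/m$, and every $G_\alpha$ occurs among $H_1,\dots,H_m$.*

*Proof.* The set $\bigcap_\alpha G_\alpha$ contains $C$. A point $\theta$ of this set belongs to $C$ if $\theta\perp f'$ and all $w_\alpha^T\theta\ge0$. The projection of $t_ix$ is orthogonal to $f'$ and lies within $\|t_ix-t_0x\|\le\sqrt2$ of $t_ix$. It therefore has $w_\alpha^T\theta\ge2-\sqrt2-o(1)>0$. This proves the first claim. Since $t_mx-\theta^*=dw_0$, we get $\theta_m=\theta^*$, $H_m=G_0$ and $r=1/m$.

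Given $\beta\ne0$, let $\tau=\lceil\sqrt m\,\pi_\beta\rceil/m=O(m^{-0.45})$ and $i=m(1-\tau)$. Then $t_ix-\theta^*=de-\tau(e+f)$. The projection of $t_ix$ onto $G_\beta$ is $\theta=t_ix-cw_\beta$, where $c=1+O(m^{-0.45})$. Using $w_\beta^T(\theta-\theta^*)=0$, we find
$$w_\alpha^T(\theta-\theta^*)=-(v_\alpha-v_\beta)^T(cv_\beta-\tau f)=-cm^{-3/2}\big[(y_\alpha-y_\beta)^Ty_\beta-\pi(\zeta_\alpha-\zeta_\beta)\big],$$
where
$$\pi=\sqrt m\,(\tau/c-\zeta_\beta/m)=\pi_\beta\big(1+O(m^{-0.45})\big).$$
Since $\eta\ge m^{-1/5}/10$, Lemma 7 shows that $\theta$ lies in every $G_\alpha$. Thus $\theta_i=\theta$ and $H_i=G_\beta$. ∎

The center of the base of $D$ is $\theta_c=\theta^*+\kappa rf$. For $u$ orthogonal to $e,f,f'$ with $\|u\|\le1$, write $\theta(u)=\theta_c+\frac r2u$.

**Lemma 9.** *(i) Each $\theta(u)$ lies in $S$. It lies in $\mathcal R$ if $h_\alpha^Tu\ge0$ for all $\alpha$.*

*(ii) Every $\theta\in\mathcal R$ satisfies $h_\alpha^T\theta\ge-3m^{-1/4}r$ for all $\alpha$.*

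*Proof.* We have $tx-\theta^*=\ell e+rf$, with $\ell=d+1/m\ge\frac12$.

(i) The squared distance from $\theta(u)$ to the center of $S$ is at most $\kappa^2\ell^2+r^2/4\le\kappa^2(\ell^2+r^2)$, so $\theta(u)\in S$. Under the stated condition,
$$w_\alpha^T(\theta(u)-\theta^*)=-r\,v_\alpha^T(\kappa f+u/2)\le0 .$$
Also $\theta(u)\perp f'$ and $w_\alpha^T\theta(u)=2+o(1)$. Hence $\theta(u)\in C\cap S\subseteq\mathcal R$.

(ii) Since $\theta\in S_1$, we have $e^T(\theta-\theta^*)\ge\ell-\sqrt{\ell^2+r^2}\ge-r^2$. By Lemma 8, $\theta\in G_\alpha$, so $v_\alpha^T(\theta-\theta^*)\ge-r^2$. Using $\|\theta-\theta^*\|\le2r$ and $y_\alpha\perp\theta^*$, we obtain
$$m^{-3/4}y_\alpha^T\theta\ge-(1+2\zeta_\alpha)r^2 .$$
For $\alpha=(k,j)$, divide by $m^{-3/4}\Lambda^ks_j^2$ and use $1+2\zeta_\alpha\le3\Lambda^ks_j^2$. ∎

## 8. The Lower Bounds

Two choices of $K$ now show that Theorems 1 and 2 are optimal.

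**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m$ be sufficiently large and let $m^{-1/6}\le\varepsilon\le10^{-3}$. For each statement below, there is a lasso instance with unit features, $\lambda_{\max}=1/\sqrt8$, and $m$ previous solutions equally spaced in $1/\lambda$, on which the statement holds for every $\kappa\in[\frac12,1]$.*

*(a) If the intersection of $S$ with $N$ arbitrary half spaces gives an $\varepsilon$-accurate bound, then $N\ge c_0\,\varepsilon^{-1}\log^{3/2}m$.*

*(b) If an $\varepsilon$-accurate bound depends on unit vectors only through their projection onto a subspace $E$, then $\dim E\ge c_0\,\varepsilon^{-1}\log m$.*

*Proof of (a).* Take $K=\lfloor\sqrt M/(510\varepsilon)\rfloor$. Then $K\le m^{1/5}$ and $510\varepsilon/10\le\eta\sqrt M\le\frac12$. We show that $N\ge KM/4$. Suppose not. Since the bound is at least $\mu_{\mathcal R}$, each of the $N$ half spaces contains $\mathcal R$.

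For $p\in\mathbb R^M$, let $u(p)$ be the vector in the span of the $e_k$ with $e_k^Tu(p)=p_k$. Then $\|u(p)\|^2\le3\|p\|^2$. Consider the $K$ boxes
$$U_j=\big\{u(p)-\tfrac12g_j:\ p\in[\eta/4,\,3\eta/4]^M\big\}.$$
They lie in the unit ball. For $u\in U_j$,
$$h_{ki}^Tu=\begin{cases}p_k-\eta/2,&i=j,\\ p_k,&i\ne j.\end{cases}$$
By Lemma 9(i), $\mathcal R$ contains the center of each box $\theta(U_j)$. It also contains the midpoint of any two points taken from different boxes. The complement of a half space is convex, so each of the $N$ half spaces cuts points from at most one box. Fix $j$ such that fewer than $M/4$ of them cut $\theta(U_j)$.

Within this box, require that $\sum_kp_k$ and the linear forms of the cutting half spaces keep the values they have at the center. Let $u$ be a vertex of the resulting nonempty polytope. Then $\theta(u)$ lies in $S$ and in all $N$ half spaces.

At this vertex, let $n_-$, $n_+$ and $n_0$ count the coordinates of $p$ at the lower end of the interval, at the upper end, and strictly inside. We imposed at most $M/4+1$ equations, so $n_0\le M/4+1$. The equation for $\sum_kp_k$ gives $n_+\le n_-+n_0$. Hence $n_-\ge M/2-n_0\ge M/5$ for large $M$.

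Let $I=\{k:\ p_k=\eta/4\}$ and $h=\sum_{k\in I}h_{kj}$. Then
$$h^T\theta(u)=-\frac{r\eta|I|}8,\qquad \|h\|^2\le\tfrac53|I|+\eta^2|I|^2+\eta^2|I|\le2|I| .$$
For large $m$ we have $3m^{-1/4}\le\eta/16$, so Lemma 9(ii) gives $h^T\theta\ge-r\eta|I|/16$ on $\mathcal R$. For $b=-h/\|h\|$, it follows that
$$b^T\theta(u)-\mu_{\mathcal R}(b)\ge\frac{r\eta\sqrt{|I|}}{16\sqrt2}>\frac{r\eta\sqrt M}{51}\ge\varepsilon r .$$
This contradicts $\varepsilon$-accuracy.

*Proof of (b).* Take $K=\lfloor1/(100\varepsilon)\rfloor$, so that $\eta\ge10\varepsilon$. Let $E'=E+\operatorname{span}\{\theta_c\}$, and suppose that $\dim E'\le KM/2$. The spare subspace then contains a unit vector $z\perp E'$, and $\theta(z)\in\mathcal R$ by Lemma 9(i).

Fix $\alpha\ne0$. Let $b=-h_\alpha/\|h_\alpha\|$ and $\delta=\operatorname{dist}(b,E')$. The unit vector $b'=\Pi_{E'}b+\delta z$ has the same projection onto $E$ as $b$, and $b'^T\theta_c=b^T\theta_c=0$. By Lemma 9,
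$$\mu_{\mathcal R}(b')\ge b'^T\theta(z)=r\delta/2,\qquad \mu_{\mathcal R}(b)\le3m^{-1/4}r .$$
The bound takes the same value at $b$ and $b'$, so $\delta\le2\varepsilon+6m^{-1/4}\le3\varepsilon$. Thus $\operatorname{dist}(h_\alpha,E')\le4\varepsilon$ for every $\alpha$.

On the other hand, the private components $\eta g_{kj}$ show that the matrix with columns $h_{kj}$ has $KM$ singular values of at least $\eta$. By the Eckart–Young theorem,
$$\sum_{\alpha\ne0}\operatorname{dist}(h_\alpha,E')^2\ge\eta^2KM/2\ge50\,\varepsilon^2KM .$$
This exceeds $16\varepsilon^2KM$, a contradiction. Hence $\dim E>KM/2-1$. ∎

The gap in part (a) costs an actual rejection. With $b$ and $u$ from that proof, let $\tilde b=\gamma e+\sqrt{1-\gamma^2}\,b$, where $\gamma=\frac12+o(1)$ is chosen so that $\tilde b^T\theta(u)=1$. By Lemma 8, each $t_ix-\theta_i$ is a nonnegative combination of the $w_\alpha$ with total weight at most $\sqrt2$. Hence $-o(1)\le b^T\theta_i\le0$. Also $0<\gamma e^T\theta_i\le\gamma e^T\theta^*<1$. Adding $\tilde b$ to the dictionary therefore changes neither $\lambda_{\max}$ nor any previous solution. The full test rejects $\tilde b$ with margin at least $0.8\,\varepsilon r$, while the test with the given $N<KM/4$ half spaces keeps it.

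## 9. Conclusion

For half spaces taken from $m$ previous solutions, the dimension $m$ of Wang and Ramadge improves to $O(\varepsilon^{-1}\log m)$ at accuracy $\varepsilon$, and $O(\varepsilon^{-1}\log^{3/2}m)$ of the half spaces suffice. Neither order can be lowered for $m^{-1/6}\le\varepsilon\le10^{-3}$. A long history is therefore cheap to use, but within an orthonormal family it appreciably improves the dome bound for only logarithmically many features.

We have not optimized the constants or determined the best dependence on $\lambda$ and $\lambda_{\max}$. The analysis assumes exact previous solutions, and it does not cover half spaces chosen greedily from the dictionary.
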